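\documentclass[12pt]{article}
\usepackage[top=2cm, bottom=2cm, left=2cm, right=2cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\begin{center}
{\bf \large A Short Proof of the Regret Bound for the C-Adam Algorithm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{.5cm}
\begin{center}
{\bf ABSTRACT}
\end{center}
Regret bounds are the standard guarantee for adaptive optimizers on convex losses, and most of the work in proving them goes into the momentum term. In this paper, a short and self-contained proof is given of the regret bound stated by Kumari, Kumar M and Sushmitha P for their optimizer C-Adam. The update is written as a convex combination of two vectors, chosen so that convexity of the squared norm gives the one-step regret inequality directly. The error term in that inequality obeys a one-line recursion, so no moving average has to be expanded and no cases have to be separated. The proof covers every run of the algorithm and every admissible momentum schedule, improves all three coefficients of the bound, and needs no relation between $\beta_1$ and $\beta_2$.

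\section{Introduction}\label{introduction}
Machine learning models are mostly trained by gradient methods that adapt the learning rate of each parameter to the gradients already seen. For convex losses, such a method is judged by its regret, which compares its total loss with that of the best fixed choice of parameters.

The basic regret argument is that of Zinkevich \cite{Zinkevich} for online gradient descent: a projection does not increase the distance to a feasible point, and the squared distances telescope. AdaGrad \cite{Duchi, McMahan} extends this to weighted distances with non-decreasing weights. Adam \cite{Kingma} adds momentum and takes its weights from an exponential moving average. These weights can decrease, and Reddi, Kale and Kumar \cite{Reddi} showed that Adam can then fail to converge. Their remedy, AMSGrad, uses a running maximum. Phuong and Phong \cite{Phuong} found that the first analysis of AMSGrad mishandled a time-varying momentum parameter $\beta_{1t}$ and repaired it for two particular schedules. The revised version of \cite{Reddi} treats general schedules with a larger coefficient. Alacaoglu et al.\ \cite{Alacaoglu} gave a cleaner analysis for constant or non-increasing $\beta_{1t}$, and Xu et al.\ \cite{Xu} removed the condition $\beta_1\le\sqrt{\beta_2}$ for stochastic problems with constant momentum.

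C-Adam \cite{CAdam} replaces the maximum in AMSGrad by a point between that maximum and the previous second moment. Its main guarantee is the regret bound in \cite[Theorem 3.5]{CAdam}. The proof given there uses three lemmas and estimates imported from \cite{Reddi}. It also separates two cases of the update and assumes that the same case occurs at every iteration \cite[Remark 3.6]{CAdam}.

Here the bound is proved from first principles, without that assumption. The telescoping is the classical one of \cite{Zinkevich, Duchi, McMahan}. The idea of controlling the momentum through convexity and a lower bound on the second moment by single squared gradients is already present in \cite[Lemmas 2 and 4]{Xu}. To the best of our knowledge, the new ingredients are the splitting \eqref{split} and the uniform lower bound for C-Adam in Lemma \ref{moment}. Section \ref{prelim} fixes the notation, and Section \ref{math} contains the algorithm and the proof. The argument is compared with the earlier ones in Section \ref{comparison}, and Section \ref{conclusion} sums up.

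\section{Preliminaries}\label{prelim}
Products, quotients, square roots, maxima and inequalities of vectors are entrywise, with the convention $0/0=0$.

The setting is online convex optimization. The feasible set $\Omega\subset\mathbb{R}^d$ is closed and convex, and $\|x-y\|_\infty\le\Omega_\infty$ for all $x,y\in\Omega$. This holds in particular if $\Omega_\infty$ bounds the Euclidean diameter. In round $t\in[T]$, the algorithm plays $x_t\in\Omega$ and receives the gradient $g_t=\nabla f_t(x_t)$ of a convex loss $f_t$. We write $g_{1:t,i}=(g_{1,i},\dots,g_{t,i})$. By convexity, the regret against any $x^*\in\Omega$ satisfies
\begin{equation}\label{linear}
R_T:=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big)\le\sum_{t=1}^T\langle g_t,x_t-x^*\rangle .
\end{equation}

For a vector of weights $h\ge0$, let $\Pi_{\Omega,h}(z)$ be any minimizer of $\sum_i h_i(x_i-z_i)^2$ over $x\in\Omega$. Multiplying $h$ by a positive scalar does not change the minimizers. For $p=\Pi_{\Omega,h}(z)$, first-order optimality gives $\sum_i h_i(z_i-p_i)(p_i-x_i^*)\ge0$, and hence
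\begin{equation}\label{projection}
\sum_{i=1}^d h_i(p_i-x_i^*)^2\le\sum_{i=1}^d h_i(z_i-x_i^*)^2 .
\end{equation}

\section{Revisiting the Convergence of C-Adam: A Proof by Convexity}\label{math}
Algorithm \ref{algo} is C-Adam in the form analysed in \cite{CAdam}, that is, without the numerical safeguard $\epsilon$ in the denominator (see Remark \ref{epsilon}).

\begin{algorithm}[H]
\caption{C-Adam \cite{CAdam}}\label{algo}
\begin{algorithmic}[1]
\Require $x_1\in\Omega$, $\{\alpha_t\}_{t=1}^T$, $\{\beta_{1t}\}_{t=1}^T$, $\beta_2$
\State Set $m_0=\tilde v_0=0$
\For{$t=1$ to $T$}
\State $g_t=\nabla f_t(x_t)$ and $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$
\State $v_t=\beta_2\tilde v_{t-1}+(1-\beta_2)g_t^2$
\State $w_t=\max(\tilde v_{t-1},v_t)$ and $\lambda_t=\tilde v_{t-1}/w_t$
\State $\tilde v_t=(1-\lambda_t)w_t+\lambda_t\tilde v_{t-1}$
\State $x_{t+1}=\Pi_{\Omega,\sqrt{\tilde v_t}}\big(x_t-\alpha_t m_t/\sqrt{\tilde v_t}\big)$
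\EndFor
\end{algorithmic}
\end{algorithm}

For $\alpha_t=\alpha/\sqrt t$, $\beta_{1t}\le\beta_1$, $\delta=\beta_1/\sqrt{\beta_2}\le1$ and bounded gradients, \cite[Theorem 3.5]{CAdam} asserts that
\begin{equation}\label{target}
R_T\le\frac{\Omega_\infty^2}{2\alpha_T(1-\beta_1)}\sum_{i=1}^d\tilde v_{T,i}^{1/2}
+\frac{\Omega_\infty^2}{(1-\beta_1)^2}\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_{1t}\tilde v_{t,i}^{1/2}}{\alpha_t}
+\zeta\max(K_1,K_2),
\end{equation}
where
\[
\zeta=\frac{\alpha\sqrt{1+\log T}}{(1-\delta)\sqrt{1-\beta_2}}\sum_{i=1}^d\|g_{1:T,i}\|_2,\qquad
K_1=\frac1{1-\beta_1},\qquad
K_2=\frac{(1-\beta_1)^2\lambda_\infty}{(1-\sqrt{\beta_2})(1+\delta)},
\]
and $\lambda_\infty$ is the largest value of $(1-\lambda_{t,i})^{-1/2}$. For $\delta=1$, the last term of \eqref{target} is read as $+\infty$.

The following lemma contains all that is needed about the second moment.

\begin{lem}\label{moment}
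For $0\le\beta_2<1$ and all $t\in[T]$, we have $\tilde v_t\ge\tilde v_{t-1}$ and $\tilde v_t\ge\frac34(1-\beta_2)g_t^2$.
\end{lem}
\begin{proof}
Inductively $\tilde v_{t-1}\ge0$, so $w_t\ge v_t\ge(1-\beta_2)g_t^2$. Since $\tilde v_{t-1}=\lambda_tw_t$, we have $\tilde v_t=(1-\lambda_t+\lambda_t^2)w_t$. Both claims now follow from
\[
1-\lambda+\lambda^2=\lambda+(1-\lambda)^2=\tfrac34+\big(\lambda-\tfrac12\big)^2 .\qedhere
\]
\end{proof}

\begin{thm}\label{main}
Run Algorithm \ref{algo} with $\alpha_t=\alpha/\sqrt t$, $\alpha>0$, $0\le\beta_{1t}\le\beta_1<1$ and $0\le\beta_2<1$. Then, for every $x^*\in\Omega$,
\begin{equation}\label{bound}
\begin{split}
R_T\le{}&\frac{\Omega_\infty^2}{2\alpha_T}\sum_{i=1}^d\tilde v_{T,i}^{1/2}
+\frac{\Omega_\infty^2}{2(1-\beta_1)}\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_{1t}\tilde v_{t,i}^{1/2}}{\alpha_t}\\
&+\frac{\alpha\sqrt{1+\log T}}{(1-\beta_1)\sqrt{3(1-\beta_2)}}\sum_{i=1}^d\|g_{1:T,i}\|_2 .
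\end{split}
\end{equation}
In particular, \eqref{target} holds whenever $\delta\le1$.
\end{thm}
\begin{proof}
Put $y_t=x_t-x^*$, $h_0=0$, $h_t=\sqrt{\tilde v_t}/\alpha_t$, and
\[
\|z\|_t^2=\sum_i h_{t,i}z_i^2,\qquad \|z\|_{t,*}^2=\sum_i z_i^2/h_{t,i}.
\]
By Lemma \ref{moment}, $h_t$ is non-decreasing, and $h_{t,i}=0$ forces $g_{s,i}=m_{s,i}=0$ for all $s\le t$. Thus a zero denominator below always has a zero numerator.

The key step is to write
\begin{equation}\label{split}
y_t-\frac{m_t}{h_t}=(1-\beta_{1t})\left(\frac{y_t}{1-\beta_{1t}}-\frac{g_t}{h_t}\right)+\beta_{1t}\left(-\frac{m_{t-1}}{h_t}\right).
\end{equation}
By \eqref{projection} and the convexity of $\|\cdot\|_t^2$,
\begin{equation}\label{step}
\|y_{t+1}\|_t^2\le\Big\|y_t-\frac{m_t}{h_t}\Big\|_t^2\le\frac{\|y_t\|_t^2}{1-\beta_{1t}}-2\langle g_t,y_t\rangle+q_t,
\end{equation}
where $q_t=(1-\beta_{1t})\|g_t\|_{t,*}^2+\beta_{1t}\|m_{t-1}\|_{t,*}^2$. Sum \eqref{step} over $t$, discard $\|y_{T+1}\|_T^2\ge0$ and use \eqref{linear}. This gives
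\begin{align}
2R_T&\le\sum_{t=1}^T\sum_{i=1}^d\Big(h_{t,i}-h_{t-1,i}+\frac{\beta_{1t}h_{t,i}}{1-\beta_{1t}}\Big)y_{t,i}^2+\sum_{t=1}^Tq_t\notag\\
&\le\Omega_\infty^2\sum_{i=1}^dh_{T,i}+\frac{\Omega_\infty^2}{1-\beta_1}\sum_{t=1}^T\sum_{i=1}^d\beta_{1t}h_{t,i}+\sum_{t=1}^Tq_t,\label{summed}
\end{align}
because each bracket is non-negative and $y_{t,i}^2\le\Omega_\infty^2$.

For $t\ge2$, monotonicity of $h_t$ and convexity give $\|m_{t-1}\|_{t,*}^2\le\|m_{t-1}\|_{t-1,*}^2\le q_{t-1}$. As $m_0=0$, setting $q_0=0$ we obtain
\begin{equation}\label{recursion}
q_t\le\|g_t\|_{t,*}^2+\beta_1q_{t-1}\qquad(t\in[T]).
\end{equation}
Summing this, and then using Lemma \ref{moment} and the Cauchy--Schwarz inequality with $\sum_{t\le T}1/t\le1+\log T$, we get
\begin{equation}\label{error}
(1-\beta_1)\sum_{t}q_t\le\sum_{t,i}\frac{\alpha\, g_{t,i}^2}{\sqrt{t\,\tilde v_{t,i}}}
\le\frac{2\alpha}{\sqrt{3(1-\beta_2)}}\sum_{t,i}\frac{|g_{t,i}|}{\sqrt t}
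\le\frac{2\alpha\sqrt{1+\log T}}{\sqrt{3(1-\beta_2)}}\sum_{i}\|g_{1:T,i}\|_2 .
\end{equation}
Substituting \eqref{error} in \eqref{summed} proves \eqref{bound}.

Finally, the first two terms of \eqref{bound} are those of \eqref{target} multiplied by $1-\beta_1$ and $(1-\beta_1)/2$. For $\delta<1$, the third equals $(1-\delta)\zeta K_1/\sqrt3\le\zeta\max(K_1,K_2)$. Hence \eqref{target} follows.
\end{proof}

The remaining remarks concern the scope of the theorem and are not used in its proof.

\begin{rem}
The factor $\sqrt{1+\log T}$ in \eqref{bound} may be replaced by $2$. Fix $i$, and put $S_0=0$ and $S_t=\|g_{1:t,i}\|_2$. Lemma \ref{moment} gives $t\,\tilde v_{t,i}\ge\frac34(1-\beta_2)S_t^2$, so in \eqref{error} one can use the AdaGrad estimate $g_{t,i}^2/S_t\le2(S_t-S_{t-1})$ \cite{Duchi, McMahan}. If $\|g_t\|_\infty\le M$ for all $t$, then $\tilde v_{t,i}\le M^2$ by induction, and every schedule with $\beta_{1t}\le\beta_1/t$ gives $R_T=O(\sqrt T)$.
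\end{rem}

\begin{rem}
The rule for $\tilde v_t$ enters only through Lemma \ref{moment}. The second moment of AMSGrad satisfies both conclusions of that lemma by definition, so \eqref{bound} also holds for AMSGrad. This implies \cite[Theorem 4]{Reddi}, both in its revised form and with the original coefficients quoted in \cite[Theorem A]{Phuong}.
\end{rem}

\begin{rem}\label{epsilon}
The pseudocode in \cite{CAdam} divides by $\sqrt{\tilde v_t+\epsilon}$, while the proof there takes $\epsilon=0$. If $\tilde v_t+\epsilon$ is used in both the step and the projection, the proof above applies with $h_t=\sqrt{\tilde v_t+\epsilon}/\alpha_t$ and gives \eqref{bound} with $\tilde v+\epsilon$ in place of $\tilde v$.

Without some such change, \eqref{target} is false for every $\epsilon>0$. Take $\Omega=[0,1]$, $x_1=1$, $x^*=0$, $f_t(x)=\eta x$, $\beta_{1t}=0$, $\beta_1=\beta_2=\frac12$ and $\alpha=T^{-1/4}$. The numbers $e_t=1-\tilde v_t/\eta^2$ satisfy $e_0=1$ and
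\[
\frac1{e_t}=\frac1{e_{t-1}}+\frac1{4-3e_{t-1}}\le\frac1{e_{t-1}}+1,\qquad
1-\lambda_t=\frac{e_{t-1}}{2-e_{t-1}}\ge\frac1{2t}.
\]
Hence $\lambda_\infty\le\sqrt{2T}$, and the right side of \eqref{target} is $O(\eta\,T^{3/4}\sqrt{1+\log T})$ with an absolute constant. But each step has length at most $\alpha\eta/\sqrt\epsilon$, so $R_T/\eta\to T$ as $\eta\downarrow0$. This contradicts \eqref{target} for large $T$.
\end{rem}

\section{Comparison with the Earlier Proofs}\label{comparison}
Three parts of the earlier arguments are no longer needed.
\begin{enumerate}
\item \textit{Telescoping with varying weights.} In \cite{CAdam, Reddi, Phuong}, the square in \eqref{step} is expanded first and the result is divided by $1-\beta_{1t}$. This leaves a cross term $\langle m_{t-1},y_t\rangle$ to be estimated. It also puts the weights $1/(1-\beta_{1t})$ on differences of either sign, which is the difficulty identified in \cite{Phuong}. The analysis in \cite{Alacaoglu} instead splits the regret into three sums, bounds each separately, and requires a non-increasing schedule. With \eqref{split}, there is no such cross term, and the coefficient of $\langle g_t,y_t\rangle$ is $-2$ for every schedule.

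\item \textit{The momentum lemma.} In \cite{CAdam, Reddi, Phuong, Alacaoglu}, a separate lemma bounds $\sum_t\|m_t\|_{t,*}^2$. Both moments are expanded over past gradients and compared by the Cauchy--Schwarz or H\"older inequality, and a double sum is then rearranged into geometric series. This is where $\delta$ enters. Here the error term $q_t$ already dominates $\|m_t\|_{t,*}^2$, so \eqref{recursion} suffices.

\item \textit{The two cases.} In \cite{CAdam}, the update is estimated by $\tilde v_t\ge(1-\lambda_t)v_t$ when $v_t\ge\tilde v_{t-1}$. This degenerates as $\lambda_t\to1$ and is the source of $\lambda_\infty$ and $K_2$. Lemma \ref{moment} is uniform in $\lambda_t$, so the two cases may alternate freely across iterations and coordinates.
\end{enumerate}

\section{Conclusion}\label{conclusion}
The regret bound of C-Adam follows from the inequality $1-\lambda+\lambda^2\ge\max(\lambda,\frac34)$, one convex splitting of the update and one linear recursion. The resulting bound is at least as strong as that of \cite{CAdam} in every term and holds under fewer assumptions. Like the original bound, it gives sublinear regret only when the momentum parameter decays. For constant momentum, the analysis of AMSGrad in \cite{Alacaoglu} gives a better rate by a longer argument.

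\end{document}
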